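# A short proof of the strong consistency of M-estimators of location in finite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinova, González-Rodríguez and Van Aelst established the strong consistency of M-estimators of location in locally compact, that is, finite-dimensional, Hilbert spaces, for three classes of smooth loss functions and a unique population minimizer. This paper derives their theorem from a single chain of inequalities, obtained by counting the observations in small cells. The proof needs no case distinction on the loss, no preliminary bound on the estimator and no covering of the parameter space. Apart from uniqueness, it requires only that the loss be continuous, non-decreasing and zero at the origin. Under these assumptions, the same chain gives almost sure convergence in the weak topology of any separable Hilbert space. Convergence holds in norm if the loss is also strictly increasing until it reaches its supremum. An example shows that this last condition cannot simply be omitted.

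*Keywords:* Fatou's lemma; functional data; Hampel loss; Huber loss; M-estimators of location; strong consistency; Tukey loss

## 1. Introduction

A few atypical curves can move the mean of a functional sample far from the bulk of the data. The M-estimators of Huber [4] limit this effect by penalizing large distances less heavily than the square does. Sinova, González-Rodríguez and Van Aelst [14] studied these estimators for Hilbert space valued data (see also [15]). Their main asymptotic result, Theorem 3.4 in [14], states strong consistency when the space is finite-dimensional and the population minimizer is unique. Its proof checks the five conditions of Huber [5] and treats three classes of loss functions in turn.

Two general routes to such results are well known. The first is Wald's [18] (see also [2] and [16, Theorem 5.14]). In the present problem, it requires adding a point at infinity and checking that the minimizer remains unique. One then takes the infimum of the loss over a small neighborhood of each competing parameter and extracts finite subcovers. The second route proves that the estimators eventually stay in a bounded set, and combines this with uniform convergence or epi-convergence of the criteria. It has been followed for $k$-means [11] and for generalized Fréchet means [1, 10, 12]; for the Huber loss on manifolds, see [7].

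The proof in this paper partitions the sample space instead. Its only probabilistic input is the ordinary strong law of large numbers, applied to the cell frequencies and to the criterion at the true location. The resulting lower bound applies whether or not the estimators are bounded. Hence neither the boundedness step of the second route nor the compactification and coverings of the first are needed.

The ingredients have a history. Extracting a subsequence and using lower semicontinuity is the direct method of the calculus of variations. The closest earlier uses of it are those of Cuesta and Matrán [3], for $k$-means in Banach spaces, and Jaffe [6], for Fréchet $p$-means. Approximation by countably valued variables is familiar from the strong law in Banach spaces [9]. Our key inequality could also be deduced from Varadarajan's theorem [17] and Fatou's lemma for varying measures [13], but we prove it directly and use neither result. The contribution is the reduction of the whole theorem of [14] to this elementary inequality.

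In Section 2, we fix the notation and recall the theorem. Section 3 contains the complete proof. Section 4, which is not needed for that proof, applies the same inequality in separable spaces of infinite dimension. Some concluding remarks are collected in Section 5.

## 2. Location M-estimators in Hilbert spaces

Let $(\Omega,\mathcal A,P)$ be a probability space and $(\mathbb H,\|\cdot\|)$ a separable Hilbert space, regarded as a real space. Throughout, $X,X_1,X_2,\dots$ are independent $\mathbb H$-valued random variables with common distribution $P_X$, and $P_n$ is the empirical distribution of $X_1,\dots,X_n$. The loss function is subject to the following condition.

**C.1** $\rho:[0,\infty)\to\mathbb R$ is continuous and non-decreasing, with $\rho(0)=0$.

We put $\rho(t)=0$ for $t<0$, which preserves continuity and monotonicity.

**Definition 2.1.** An *M-location value* of $X$ is a minimizer over $\mathbb H$ of

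$$J(h)=E\big[\rho(\|X-h\|)\big]\in[0,\infty].\tag{1}$$

**Definition 2.2.** An *M-estimator of location* is a statistic $\hat g_n$ that minimizes over $\mathbb H$

$$J_n(h)=\frac1n\sum_{i=1}^n\rho(\|X_i-h\|).\tag{2}$$

These are the definitions of [14], except that the requirement $E\|X\|<\infty$ made there has been dropped. A minimizer of $J_n$ always exists, because $J_n$ is continuous and projecting $h$ onto the compact convex hull of the sample increases none of the distances in (2).

Two further conditions appear in [14].

**C.2** $\rho(t)/t\to0$ as $t\to0$.

**C.3** $\rho$ is differentiable, and both $\rho'(t)$ and $\rho'(t)/t$ are bounded and continuous, the latter having a finite limit at $0$.

Theorem 3.4 of [14] assumes that $\mathbb H$ is locally compact and second-countable, which is equivalent to $\dim\mathbb H<\infty$. It also assumes C.1–C.3 and one of three alternatives:

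- $\rho$ is subadditive and unbounded;
- $\rho$ lies between two lines with a common slope;
- $\rho$ is bounded.

The conclusion is that $\|\hat g_n-g\|\to0$ almost surely whenever $X$ has a unique M-location value $g$.

If $g$ is the unique M-location value, then $J(g)<\infty$. Moreover, every sequence $h_n$ of minimizers of $J_n$ satisfies

$$\limsup_{n\to\infty}\,\big[J_n(h_n)-J_n(g)\big]\le0.\tag{3}$$

This is the only property of the estimator that we use. Approximate minimizers are therefore covered too, and no measurable selection is required.

## 3. Strong consistency of M-estimators of location

The following result contains Theorem 3.4 of [14].

**Theorem 3.1.** *Let $\mathbb H$ be a finite-dimensional Hilbert space and $\rho$ a loss function satisfying C.1. Suppose that $X$ has a unique M-location value $g$. Then, with probability one, every sequence $(h_n)$ satisfying (3) converges to $g$. In particular, $\|\hat g_n-g\|\to0$ almost surely for every M-estimator of location.*

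**Proof.** For each $m\in\mathbb N$, partition $\mathbb H$ into a countable family $\mathcal C_m$ of cubes of diameter at most $1/m$, and pick a point $a_C$ in each cube $C$. By the strong law of large numbers, outside a single null set,

$$J_n(g)\to J(g)\qquad\text{and}\qquad P_n(C)\to P_X(C)\quad\text{for all }C\in\textstyle\bigcup_m\mathcal C_m.\tag{4}$$

Fix an outcome for which (4) holds, and suppose that $(h_n)$ satisfies (3) but does not converge to $g$. Along a subsequence, either $h_n$ tends to some $h\ne g$, or $\|h_n\|\to\infty$, in which case we let $h$ be any point other than $g$. Either way,

$$\liminf_n\|x-h_n\|\ge\|x-h\|\qquad\text{for all }x\in\mathbb H.\tag{5}$$

Along this subsequence, for every $m$,

$$
\begin{aligned}
J(g)&\ge\liminf_n J_n(h_n)\\
&\ge\liminf_n\sum_{C\in\mathcal C_m}P_n(C)\,\rho\big(\|a_C-h_n\|-\tfrac1m\big)\\
&\ge\sum_{C\in\mathcal C_m}P_X(C)\,\rho\big(\|a_C-h\|-\tfrac1m\big)\\
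&\ge E\big[\rho\big(\|X-h\|-\tfrac2m\big)\big].
\end{aligned}\tag{6}
$$

The first inequality follows from (3) and (4). The second and fourth hold because $\rho$ is non-decreasing and every point of $C$ lies within $1/m$ of $a_C$. The third is Fatou's lemma for series of nonnegative terms, together with (4), (5) and C.1.

As $m\to\infty$, monotone convergence gives $J(g)\ge J(h)$. Since $h\neq g$, this contradicts the uniqueness of $g$. □

**Remark 3.1.** The usual boundedness step has disappeared because a sequence that escapes to infinity is eventually farther from any given $x$ than a fixed point $h$ is. It thus satisfies (5) just as a convergent sequence does, whether or not $\rho$ is bounded. This also settles a delicate point in [14]. For bounded losses, the comparison made there holds from an index that depends on the competing parameter, so it does not by itself confine the estimator to a compact set.

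**Remark 3.2.** A subadditive loss satisfying C.1 and C.2 vanishes identically, since $\rho(t)\le k\rho(t/k)\to0$ as $k\to\infty$. The first alternative in [14] is therefore empty as stated. Theorem 3.1 does not assume C.2, so it also applies to nonzero subadditive losses such as $\rho(t)=t^\alpha$ with $0<\alpha\le1$, provided that (1) has a unique minimizer.

## 4. Consistency in separable Hilbert spaces

The removal of finite dimensionality is proposed as future work in [14]. Closely related convergence results for $k$-centres in Banach spaces, of which location is the case $k=1$, are given in [3, 8]. We claim no priority for Theorem 4.2 below, and include it to show how little must be added to (6). We first record what that chain proves in general.

**Proposition 4.1.** *Let $\mathbb H$ be a separable Hilbert space, $\rho$ a loss function satisfying C.1 and $g$ the unique M-location value of $X$. With probability one, the following holds. If $(h_n)$ satisfies (3), and $\ell:\mathbb H\to[0,\infty)$ is a $1$-Lipschitz function such that, along some subsequence, $\liminf_n\|x-h_n\|\ge\ell(x)$ for all $x\in\mathbb H$, then*

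$$E[\rho(\ell(X))]\le J(g).$$

**Proof.** Cover $\mathbb H$ by countably many balls of radius $1/(2m)$, and remove from each ball the preceding ones. The nonempty sets that remain form a Borel partition $\mathcal C_m$ into cells of diameter at most $1/m$. Pick a point $a_C$ in each cell. Again (4) holds almost surely. On that event, the steps in (6) give

$$J(g)\ge\sum_{C\in\mathcal C_m}P_X(C)\,\rho\big(\ell(a_C)-\tfrac1m\big)\ge E\big[\rho\big(\ell(X)-\tfrac2m\big)\big],$$

where the last inequality uses the Lipschitz property. Now let $m\to\infty$. □

For convergence in norm, we strengthen the monotonicity of the loss.

**C.1′** $\rho$ satisfies C.1, and $\rho(s)<\rho(t)$ whenever $0\le s<t$ and $\rho(s)<\sup\rho$.

The Huber loss is strictly increasing, and the Tukey and Hampel losses are strictly increasing up to the point at which they become constant. All three thus satisfy C.1′.

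**Theorem 4.2.** *Let $\mathbb H$ be a separable Hilbert space and $\rho$ a loss function satisfying C.1. Suppose that $X$ has a unique M-location value $g$. Then, with probability one, every sequence $(h_n)$ satisfying (3) converges to $g$ in the weak topology of $\mathbb H$. If $\rho$ satisfies C.1′, the convergence holds in norm.*

**Proof.** We work on the event of Proposition 4.1. Suppose that $h_n$ does not converge weakly to $g$. Bounded sequences have weakly convergent subsequences, so some subsequence either converges weakly to a point $h\ne g$ or diverges in norm. In the latter case, take any $h\ne g$. Since the norm is weakly lower semicontinuous, (5) holds in both cases. Proposition 4.1 with $\ell(x)=\|x-h\|$ gives $J(h)\le J(g)$, a contradiction.

Now assume C.1′, and suppose that $\|h_n-g\|\ge r>0$ along a subsequence. In the identity

$$\|x-h_n\|^2=\|x-g\|^2-2\langle x-g,h_n-g\rangle+\|h_n-g\|^2,$$

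the middle term tends to zero by weak convergence. Proposition 4.1 therefore applies to the $1$-Lipschitz function $\ell(x)=(\|x-g\|^2+r^2)^{1/2}$ and yields

$$E[\rho(\ell(X))]\le E[\rho(\|X-g\|)]<\infty.$$

Since $\ell(X)>\|X-g\|$, we have $\rho(\ell(X))=\rho(\|X-g\|)$ almost surely. By C.1′, this forces $\rho(\|X-g\|)=\sup\rho$ almost surely. But then $J(g)=\sup\rho\ge J(h)$ for every $h$, which contradicts uniqueness. □

The next example shows that, in infinite dimension, the remaining hypotheses of [14, Theorem 3.4] do not ensure that every M-estimator converges in norm.

**Example 4.1.** Let $\mathbb H$ have an orthonormal basis $(e_j)_{j\ge1}$, and consider the disjoint intervals $I_k=[4k-2,\sqrt{16k^2+1}]$ for $k\ge1$. Choose a bounded continuous function $\psi\ge0$ on $[0,\infty)$ that vanishes exactly on $[0,1]\cup\bigcup_kI_k$ and satisfies $\int_1^2\psi=1$ and $\int_2^\infty\psi\le1$. The loss $\rho(t)=\int_0^t\psi$ fulfills C.1–C.3. It is constant on each $I_k$, and $\rho(1)=0$, $\rho(2)=1$ and $\rho\le2$.

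Let $X=0$ with probability $3/4$, and let $X$ take each of the values $\pm4ke_j$, for $j,k\ge1$, with probability $2^{-j-k-3}$. Then $E\|X\|<\infty$.

The origin minimizes the expected loss under any distribution on these atoms that gives it mass greater than $2/3$. Indeed, if $\|h\|\ge2$, the expected loss at $h$ exceeds $2/3$, while at the origin it is less than $2/3$. If $\|h\|<2$, then $\rho(\|x-h\|)\ge\rho(\|x\|)$ for every atom $x$. This is clear for $x=0$, and for $\|x\|=4k$ it holds because $\rho(4k-2)=\rho(4k)$.

Under $P_X$ the minimizer is unique. For $0<\|h\|<2$, some atom $x=\pm4ke_j$ satisfies $-2\langle x,h\rangle>1$. Then $\|x-h\|^2>16k^2+1$, so $\rho(\|x-h\|)>\rho(\|x\|)$. Hence $g=0$.

Finally, almost surely $P_n(\{0\})>2/3$ for all large $n$, and then the origin minimizes $J_n$. Let $e_{j(n)}$ be the first basis vector orthogonal to $X_1,\dots,X_n$. For each $i\le n$,

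$$\rho(\|X_i-e_{j(n)}\|)=\rho\Big(\sqrt{\|X_i\|^2+1}\Big)=\rho(\|X_i\|),$$

so $e_{j(n)}$ minimizes $J_n$ as well. An M-estimator that selects this minimizer whenever possible satisfies $\|\hat g_n-g\|=1$ for all large $n$, almost surely.

## 5. Concluding remarks

We have obtained the consistency theorem of [14] from the scalar strong law, the Bolzano–Weierstrass theorem, Fatou's lemma for series and monotone convergence. In finite dimension, C.1 and uniqueness of the M-location value suffice. In separable spaces of infinite dimension, uniqueness and C.1′ give consistency in norm, which covers the Huber, Tukey and Hampel losses.

Our statements concern a fixed loss function and the criterion (1). Tuning constants estimated from the sample have not been treated, nor have centered criteria for distributions with $J\equiv\infty$. Both would be natural next cases for the cell-counting argument.
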